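# Quantum dynamics that is simple on product states is simple

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model trained on product states can predict how a unitary acts on highly entangled states. Existing guarantees of this kind presuppose that the unitary is simple as an operator, which cannot be read off from any one output state. Here we show that simplicity itself generalizes out of distribution. First, we prove an inverse theorem for entangling power. The entanglement that a unitary creates from random product states equals its operator entanglement, minimized over permutations of the qubits, up to polylogarithmic corrections. Consequently, a unitary whose outputs have low Schmidt rank is close to a short sum of permuted tensor products. Second, we show that if typical outputs have accurate $T$-bit descriptions, then the unitary has an approximate $O(T^2)$-bit description. Polynomially many training pairs therefore suffice to learn any dynamics that sends product states to states of polynomial gate complexity or bond dimension. No ansatz for the dynamics is needed.

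## I. Introduction

Caro et al. [1] proved that two unitaries which agree on random product states also agree on Haar-random states. Together with in-distribution bounds [2], this shows that a unitary with a small circuit can be learned from few unentangled inputs. They proposed using this fact to compile low-entangling dynamics, since tensor networks can represent the training data. Their comparison of risks has since been sharpened and extended to general ensembles [3], and the sample complexity of learning small circuits is well understood [4, 5].

There is a mismatch in this program. A tensor network simulation certifies that each state $U|\psi\rangle$ is simple, with a separate description for every input $\psi$. The learning guarantees assume that the operator $U$ is simple, and so does the theory of matrix product unitaries [6]. Guarantees for arbitrary processes predict only local observables [7]. Could a very complex unitary look simple on almost every product state?

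On a single basis it can. A random permutation of bit strings maps every computational basis state to a product state, yet it has extensive operator entanglement and no short description. In this article we show that random product states leave no room for such examples.

Our main theorem, Theorem 1, concerns entanglement. A unitary can have large operator entanglement without entangling product states, simply by carrying qubits across the cut. We prove that this is essentially the only way. For inputs that are Haar random on each side of the cut, a statement of this type follows from Zanardi's formula for the entangling power [8]. For single-qubit product inputs, the analogous formula has $2^n$ terms, and exponentially small terms dominate it even for the identity. General algebraic decompositions of low-rank multilinear maps lose a factor $2^n$ [9], which makes them vacuous here. To our knowledge, no subexponential bound was known. Ours is quasi-polynomial, and we show that a polynomial bound in Theorem 1 is false.

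Our second result, Theorem 3, applies to any notion of simplicity for states. It bounds the number of distinguishable unitaries with simple outputs, and so removes the ansatz from the generalization guarantee of Ref. [1].

## II. Results

### A. Framework

Let $U$ act on $n\ge2$ qubits and set $d=2^n$. Logarithms are base two. A *random product state* $\psi$ has independent, uniformly random single-qubit stabilizer states as its factors. All results also hold for Haar-random factors.

The risk of a model $V$ on an ensemble $\mathcal P$ is $R_{\mathcal P}(U,V)=1-\mathbb E_{\Psi\sim\mathcal P}|\langle\Psi|U^\dagger V|\Psi\rangle|^2$. An ensemble is *locally scrambled* if it is generated from $|0\rangle^{\otimes n}$ by a random unitary whose law is invariant under right multiplication by single-qubit unitaries. Ref. [1] shows that every ensemble with the second moments of a locally scrambled one satisfies

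$$\tfrac12\Big(1-\frac{|\mathrm{Tr}\,U^\dagger V|^2}{d^2}\Big)\le R_{\mathcal P}(U,V)\le 1-\frac{|\mathrm{Tr}\,U^\dagger V|^2}{d^2}.\tag{1}$$

This covers random product states, outputs of random circuits, and Haar-random states.

Now divide the qubits into parts $A$ and $B$ of dimensions $d_A$ and $d_B$. Let $s(w)$ be the largest Schmidt coefficient of a vector $w\in A\otimes B$.

**Definition 1** (Routed products). A *routed product* is an operator $M=(V_A\otimes V_B)\pi$, where $\pi$ permutes the qubits, $\|V_A\|_2^2=d_A$ and $\|V_B\|_2^2=d_B$. For an operator $Y$, define

$$\eta(Y)=\mathbb E_\psi\, s(Y\psi)^2,\qquad \eta_{\rm op}(Y)=\max_M\frac{|\mathrm{Tr}\,M^\dagger Y|^2}{d^2}.$$

We write $S_{\rm prod}=-\log\eta$ and $S_{\rm op}=-\log\eta_{\rm op}$.

The quantity $S_{\rm prod}(U)$ measures the entanglement created from product states. By Jensen's inequality, it is at most the average entanglement entropy of $U\psi$. The quantity $S_{\rm op}(U)$ is the min-entropy of the normalized operator Schmidt spectrum of $U\pi^{-1}$, for the best permutation $\pi$.

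### B. Analytical Results

Complete proofs are given in Appendix B.

#### 1. Equivalence of State and Operator Entanglement

**Theorem 1** (Inverse theorem for entangling power). *There is a universal constant $C$ such that, for every cut and every $n$-qubit operator $Y$ with $\|Y\|\le1$,*

$$S_{\rm prod}(Y)\le S_{\rm op}(Y)\le C\log^4 n\,\big(S_{\rm prod}(Y)+\log n\big).$$

No locality, symmetry or bound on the circuit depth is assumed. The theorem is informative up to nearly extensive entanglement. It also transfers low entanglement to other input distributions.

**Corollary 1** (Out-of-distribution generalization of low entanglement). *For every $U$ there is a set $S$ of $|A|$ input qubits with the following property. Let $\mathcal P$ be any ensemble with maximally mixed average whose states are unentangled across $S|S^c$. Then*

$$-\log\mathbb E_{\Psi\sim\mathcal P}\,s(U\Psi)^2\le C\log^4n\,\big(S_{\rm prod}(U)+\log n\big).$$

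The test states may be arbitrarily entangled within $S$ and within $S^c$.

Theorem 1 finds one routed product that correlates with $U$. Because it holds for all contractions, it also yields a decomposition of the whole unitary.

**Theorem 2** (Structure of low-entangling unitaries). *Suppose that the distance from $U\psi$ to the vectors of Schmidt rank at most $\chi$ has expectation at most $\varepsilon$. For every $\delta\in(0,1)$ there is a linear combination $Z$ of $(n\chi/\delta)^{O(\log^4n)}$ routed products with*

$$\|U-Z\|_1/d\le\varepsilon+\delta .$$

*The unitary polar factor $V$ of $Z$ has $R_{\mathcal P}(U,V)\le4(\varepsilon+\delta)$ for every locally scrambled $\mathcal P$.*

The truncation error $\varepsilon$ is not amplified by any factor depending on $n$ or $\chi$. In the other direction, a sum of $D$ routed products maps every product state to a vector of Schmidt rank at most $D$.

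#### 2. Generalization Without an Ansatz

**Definition 2** (Simple outputs). Let $\mathcal C$ be a finite set of unit vectors. A unitary $U$ is *$(\mathcal C,\varepsilon)$-simple* if, with probability at least $1-\varepsilon$ over a random product state, $U\psi$ lies within distance $\varepsilon2^{-n/2}$ of $\mathcal C$ up to a phase.

The element of $\mathcal C$ may depend on $\psi$ in an arbitrary way.

**Theorem 3** (Simple outputs imply a short description). *Let $|\mathcal C|\le2^T$, with $T\ge n+\log(1/\varepsilon)$. There is a set $\mathcal V$ of $2^{O(T^2/\varepsilon)}$ unitaries such that every $(\mathcal C,\varepsilon)$-simple $U$ satisfies $\|U-V\|_2^2/d=O(\varepsilon)$ for some $V\in\mathcal V$.*

**Corollary 2** (Ansatz-free out-of-distribution generalization). *Let $U$ be $(\mathcal C,\varepsilon)$-simple. Let $V\in\mathcal V$ minimize the average infidelity on*

$$N=O\big(T^2/\varepsilon^2+\log(1/\delta)/\varepsilon\big)$$

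*random product-state training pairs. With probability at least $1-\delta$, we have $R_{\mathcal P}(U,V)=O(\varepsilon)$ for every locally scrambled $\mathcal P$. The same guarantee can be reached from $O(N/\varepsilon)$ pairs with a single copy of each output.*

Standard nets give the following values of $T$.

| Typical output $U\psi$ | $T$ | Training pairs |
|---|---|---|
| Prepared by $G$ two-qubit gates | $\tilde O(nG)$ | $\tilde O(n^2G^2/\varepsilon^2)$ |
| Matrix product state of bond dimension $\chi$ | $\tilde O(n^2\chi^2)$ | $\tilde O(n^4\chi^4/\varepsilon^2)$ |

In neither case do we assume that $U$ has a small circuit or tensor network.

### C. Examples

**Permutations.** Exchanging two equal halves of the system has maximal operator entanglement and creates no entanglement from product states. The unitary $(\mathbb 1+i\,\mathrm{SWAP})/\sqrt2$ creates Schmidt rank at most two, and shows how different permutations can occur in superposition.

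**A logarithmic loss is necessary.** For odd $m$ and $n=2mk$, Appendix C gives a unitary with $S_{\rm prod}\le4k$ and $S_{\rm op}\ge\frac k2\log m$. Taking $k=m$ shows that $\log^4n$ in Theorem 1 cannot be replaced by $o(\log n)$.

**The square is necessary.** A net of all $n$-qubit states has $T=O(n2^n)$ at constant $\varepsilon$. Covering all unitaries at small constant error takes $\Omega(4^n)$ bits. So $T^2$ in Theorem 3 is optimal up to a factor $n^2$.

## III. Discussion

Product states were known to be enough to compare two unitaries. Our results show that they also control the structure of a single unitary.

One consequence concerns entanglement growth. In a one-dimensional circuit of depth $t$, gates outside the backward light cone of the cut can be absorbed into $V_A\otimes V_B$. Theorem 1 then applies with $n=O(t)$. Hence $S_{\rm prod}$ and $S_{\rm op}$ have the same growth exponent in $t$, for every circuit and system size.

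The results have definite limits. Theorem 2 treats one cut at a time and measures error in the normalized trace norm, so it does not produce a tensor network for the whole chain. Theorem 3 handles all cuts at once with polynomial bounds, but needs exponentially accurate descriptions of the outputs. Neither gives a computationally efficient learner.

It remains open whether Theorem 3 holds at constant accuracy, and whether polynomially many terms suffice in Theorem 2. The example in Appendix C does not exclude the latter.

## IV. Methods

We outline the proof of Theorem 1. It does not look for the permutation qubit by qubit. Instead it studies the two-copy operator

$$O_Y=(Y\otimes Y)^\dagger\,\mathbb F_A\,(Y\otimes Y),$$

where $\mathbb F_A$ exchanges the two copies of $A$. For a unitary routed product, $O_Y$ swaps the input qubits sent to $A$ and leaves the rest alone. We recover this form in four steps.

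1. We prove an uncertainty relation that applies when only a small part of each output is weakly entangled. It is a one-shot relative of the relations in Refs. [10, 11]. We pass from unbiased bases to independent bases by analytic continuation, a device familiar from Ref. [12].
2. We deduce that $O_Y$ correlates with a tensor product across every bipartition of the input qubits. This is a weak-correlation counterpart of the exact splitting theorem for unitaries in Ref. [13].
3. Thus $O_Y$ passes the product test of Ref. [14] with small but significant probability. We show that it then correlates with a product over all sites. For bounded functions on product spaces, related inverse theorems for the swap norm appear in Ref. [15].
4. Two rank bounds and one norm bound force almost every site to be close to a product or a swap, up to single-qubit unitaries.

Theorem 2 follows by the Hahn–Banach method of Ref. [16].

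Theorem 3 is a compression argument in the spirit of Ref. [17]. Like Hofmann's fidelity bound [18], it uses two unbiased bases. Unitarity fixes the overlap between every output in one basis and every output in the other. A few outputs in the second basis therefore single out the correct element of $\mathcal C$ for almost all inputs in the first.

---

# Supplementary Material

## Appendix A: Preliminaries

We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator or vector norm, and $\ell=\log(8n)$. All implied constants are universal.

**Bases.** For a set $K$ of input qubits, $R_K$ is their Hilbert space and $d_K=2^{|K|}$. A string $L\in\{1,2,3\}^K$ labels the product eigenbasis of the corresponding Pauli matrices. Drawing $L$ uniformly, and then $\psi\in L$ uniformly, gives a random product state. If $L$ and $L'$ agree in $a$ positions, then

$$|\langle x|z\rangle|^2\le2^a/d_K\qquad(x\in L,\ z\in L').\tag{A1}$$

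When $a=0$, equality holds for all pairs and the bases are *unbiased*.

**Slices.** For $h\in R_K\otimes\mathcal H$, set $h_\psi=\sqrt{d_K}\,\langle\bar\psi|h\rangle\in\mathcal H$. For every basis $L$ we have $\langle h|h'\rangle=\mathbb E_{\psi\in L}\langle h_\psi|h'_\psi\rangle$. The marginal of $h$ on $\mathcal H$ is $\mathbb E_{\psi\in L}|h_\psi\rangle\langle h_\psi|$.

**Choi vectors.** The Choi vector of $Y:R_K\to A\otimes B$ is the vector $y$ with slices $y_\psi=Y\psi$. The definition of $\eta(Y)$ makes sense for any such map. The function $\sqrt{\eta}$ is a seminorm, and $\eta(Y)\le\|y\|^2$.

If $Y$ is a contraction, then $\|y\|\le1$, and the marginal of $y$ on any input set $J$ is at most $\mathbb 1/d_J$. If also $d_Ad_B=d_K$, the output marginals satisfy $\rho_A\le\mathbb 1/d_A$ and $\rho_B\le\mathbb 1/d_B$.

**Two-copy operators.** For $Z:A'\otimes B'\to A\otimes B$, write $Z=\sum_js_j(Z)A_j\otimes B_j$ with Hilbert–Schmidt orthonormal factors. Let $s(Z)$ be the largest coefficient. If $Y$ and $W$ have the same domain, inserting this decomposition of $YW^\dagger$ gives the identity [8]

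$$\mathrm{Tr}(O_YO_W)=\sum_js_j(YW^\dagger)^4 .\tag{A2}$$

The same identity holds if both two-copy operators are defined with $B$ in place of $A$.

**Moving a qubit.** For $S\subseteq[n]$, let $s_S(y)$ be the largest Schmidt coefficient of $y$ across $AR_S|BR_{S^c}$. Then $\eta_{\rm op}(Y)=\max_{|S|=|A|}s_S(y)^2$. Expanding a product vector in a basis of one qubit shows that moving this qubit costs at most a factor $\sqrt2$. Hence

$$s_{S'}(y)\ge2^{-|S\triangle S'|/2}s_S(y).\tag{A3}$$

**Haar-random factors.** A product of Haar-random qubits is distributed as $u\psi$, with $u$ a random product of single-qubit unitaries. Routed products are closed under right multiplication by $u$. So Theorems 1 and 2 for that ensemble follow by applying them to $Yu$ or $Uu$ for a suitable $u$.

## Appendix B: Analytical Results

### 1. An Uncertainty Relation for Random Product Bases

**Lemma B.1.** *Let $|K|\le n$. Let $h\in R_K\otimes B\otimes\mathcal H$ have norm at most one, and suppose its marginal $\omega$ on $R_KB$ has $\|\omega\|\le\lambda$. Let $0\le Q_\psi\le\mathbb 1$ be operators on $B$ with $\|\mathbb E_{\psi\in L}Q_\psi\|_2^2\le\kappa$ for every $L$. Then*

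$$\mathbb E_\psi\langle h_\psi|Q_\psi|h_\psi\rangle\le(4\lambda\kappa d_K)^{1/(4\ell)}.$$

*Proof.* Put $\Lambda_L=\sum_{x\in L}|\bar x\rangle\langle\bar x|\otimes Q_x$ and $f(L)=\Lambda_Lh$. The left side equals $\langle h|\mathbb Ef\rangle\le\|\mathbb Ef\|$. Let $\zeta=\sqrt{\lambda\kappa d_K}$. We may assume $0<2\zeta<1$.

If $L$ and $L'$ agree in $a$ positions, Eq. (A1) gives

$$\|\Lambda_L\Lambda_{L'}\|_2^2\le\mathrm{Tr}(\Lambda_L\Lambda_{L'})\le2^ad_K\kappa .$$

Since $\|\omega\|_2\le\sqrt\lambda$, it follows that

$$|\langle f(L)|f(L')\rangle|=|\mathrm{Tr}(\omega\Lambda_L\Lambda_{L'})|\le2^{a/2}\zeta.\tag{B1}$$

Let $f=\sum_Sf_S$ be the orthogonal (Efron–Stein) decomposition of $f$. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Define

$$q(t)=\sum_St^{|S|}\,\mathbb E\|f_S\|^2 .$$

Then $|q|\le1$ on the unit disc, and $q(0)=\|\mathbb Ef\|^2$.

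Draw $L$ uniformly. Obtain $L'$ by keeping each letter independently with probability $p$, and otherwise changing it to a uniformly random different letter. This gives $\mathbb E\langle f(L)|f(L')\rangle=q((3p-1)/2)$. For $p\le1/n$ we have $\mathbb E\,2^{a/2}\le2$. By Eq. (B1), therefore, $|q|\le2\zeta$ on the interval $I=[-\frac12,-\frac12+\frac3{2n}]$.

To carry this bound to the origin, consider

$$g(t)=\frac1{|I|}\int_I\log\Big|\frac{1-rt}{t-r}\Big|\,dr .$$

This function is continuous on the closed disc, harmonic off $I$, and zero on the unit circle. Since $|r|\le1/2$ on $I$, we have $g(0)\ge1$. We also have $g\le\log(3e/|I|)\le\ell$ everywhere on the disc.

The function $\log|q|+(g/\ell)\log\frac1{2\zeta}$ is subharmonic off $I$, and nonpositive on $I$ and on the circle. The maximum principle gives $q(0)\le(2\zeta)^{1/\ell}$, which proves the claim. ∎

As a first consequence, part of a weakly entangling map fits into a product subspace not much larger than its domain.

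**Lemma B.2.** *Let $Y:R_K\to A\otimes B$ be a contraction with $|K|\le n$, $d_A,d_B\le4^n$ and $\eta(Y)\ge\eta>0$. There are numbers $\alpha,\beta>0$ and projectors $P\le\rho_A/\alpha$, $Q\le\rho_B/\beta$ such that*

$$\|(P\otimes Q)y\|^2\ge(\eta/n)^{O(1)},\qquad\alpha\beta d_K\ge(\eta/n)^{O(\log n)}.$$

*The numbers $\alpha,\beta$ come from a list of $N=O(n+\log\frac1\eta)$ values that depends only on $n$ and $\eta$.*

*Proof.* Discard the eigenspaces of $\rho_A$ and $\rho_B$ with eigenvalues below $\eta/(64\cdot4^n)$. This changes $y$ by at most $\sqrt\eta/4$. Divide the remaining spectra into $N$ dyadic intervals.

By the triangle inequality for $\sqrt\eta$, there are spectral projectors $P,Q$ onto intervals $[\alpha,2\alpha)$ and $[\beta,2\beta)$ such that $Y'=(P\otimes Q)Y$ has $\eta(Y')\ge\eta/(4N^4)$. This proves the first bound.

The output marginals of $y'$ are at most $2\alpha$ and $2\beta$. Apply Lemma B.1 to $h=y'$, taking $Q_\psi$ to be the marginal of $Y'\psi$ on $B$. We may use $\lambda=2\alpha$ and $\kappa=2\beta$. Then

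$$\eta(Y')^2\le\mathbb E\,s(Y'\psi)^4\le\mathbb E\,\mathrm{Tr}\,Q_\psi^2\le(16\alpha\beta d_K)^{1/(4\ell)},$$

which proves the second bound. ∎

### 2. Splitting Across Every Input Bipartition

From now on, $Y$ is an $n$-qubit contraction with $\eta(Y)=\eta>0$. Fix a partition $J|K$ of the inputs. For a state $\psi$ on $K$, write $Y_\psi=Y(\,\cdot\otimes\psi)$, a contraction from $R_J$ to $A\otimes B$.

The next lemma says that the way $Y_\psi$ divides $R_J$ between $A$ and $B$ is partly independent of $\psi$.

**Lemma B.3.** *For independent random product states $\psi,\psi'$ on $K$,*

$$\Theta:=\frac1{d_J}\mathbb E\,s(Y_\psi Y_{\psi'}^\dagger)^2\ge(\eta/n)^{O(\log n)}.$$

*Proof.* With probability at least $\eta/2$ we have $\eta(Y_\psi)\ge\eta/2$. Apply Lemma B.2 to each such $Y_\psi$, obtaining projectors $P_\psi,Q_\psi$. Keep the most likely pair $(\alpha,\beta)$, and set $P_\psi=Q_\psi=0$ for all other $\psi$. With $y'_\psi=(P_\psi\otimes Q_\psi)y_\psi$, we have

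$$\mu:=\mathbb E\|y'_\psi\|^2\ge(\eta/n)^{O(1)},\qquad\gamma:=\alpha\beta d_J\ge(\eta/n)^{O(\log n)}.$$

Averaging the operator bounds in Lemma B.2 over any basis $L$ gives

$$\mathbb E_{\psi\in L}P_\psi\le\rho_A/\alpha,\qquad\mathbb E_{\psi\in L}Q_\psi\le\rho_B/\beta,\tag{B2}$$

where $\rho_A\le\mathbb 1/d_A$ and $\rho_B\le\mathbb 1/d_B$ are the marginals of $y$.

Let $\omega=\mathbb E|y'_\psi\rangle\langle y'_\psi|$, an operator on $R_JAB$. Extend its marginals $\omega_{JA}$ and $\omega_{JB}$ by identities. We bound

$$\Delta=\mathrm{Tr}(\omega_{JA}\,\omega_{JB}\,\omega_{JA}\,\omega_{JB})$$

from both sides.

*Lower bound.* Define

$$f=\mathbb E_L\,d_K^{-1/2}\sum_{x\in L}|\bar x\rangle\otimes y'_x .$$

Then $\|f\|\le1$ and $\langle y|f\rangle=\mu$. By convexity, the marginal of $f$ on $R_JAB$ is at most $\omega$. Put

$$\tau=\tfrac14(\mu/4)^{16\ell},\qquad\lambda_1=\tau\beta^2d_B/d_K,\qquad\lambda_2=\tau\alpha^2d_A/d_K .$$

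Let $\Pi_1$ be the spectral projector of the $R_JA$ marginal of $f$ onto $[\lambda_1,\infty)$. Define $\Pi_2$ on $R_JB$ in the same way, using $\lambda_2$. Thus $\omega_{JA}\ge\lambda_1\Pi_1$ and $\omega_{JB}\ge\lambda_2\Pi_2$.

The vector $h=(\mathbb 1-\Pi_1)f$ has marginal at most $\lambda_1$ on $R_KB$. By Eq. (B2), Lemma B.1 applies with $\kappa=1/(\beta^2d_B)$. Since $y'_\psi=Q_\psi y'_\psi$,

$$\|h\|^2=\langle h|f\rangle=\mathbb E\langle h_\psi|y'_\psi\rangle\le\big(\mathbb E\langle h_\psi|Q_\psi|h_\psi\rangle\big)^{1/2}\le(4\tau)^{1/(8\ell)}=(\mu/4)^2 .$$

By symmetry, $\|(\mathbb 1-\Pi_2)f\|\le\mu/4$ as well. Hence $|\langle y|\Pi_1\Pi_2|f\rangle|\ge\mu/2$.

View $f$ and $y$ as matrices with columns indexed by $R_K$. The matrix $y$ has operator norm at most $d_K^{-1/2}$, so $\|y\|_4\le d_K^{-1/4}$. Hölder's inequality gives

$$\mu/2\le\|\Pi_1\Pi_2\|_4\,\|f\|_2\,\|y\|_4\le\|\Pi_1\Pi_2\|_4\,d_K^{-1/4}.$$

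For positive $X,X'$, the quantity $\mathrm{Tr}(XX'XX')=\|X^{1/2}X'X^{1/2}\|_2^2$ is increasing in each argument. Using $\lambda_1\lambda_2=\tau^2\gamma^2/d$, we obtain

$$\Delta\ge(\lambda_1\lambda_2)^2\|\Pi_1\Pi_2\|_4^4\ge\frac{(\tau\gamma\mu/2)^4}{d\,d_J}.\tag{B3}$$

*Upper bound.* Expand $\omega_{JA}=\sum_aX_a\otimes A_a$ and $\omega_{JB}=\sum_bX'_b\otimes B_b$ in orthonormal Hermitian operator bases of $A$ and $B$. Then

$$\Delta=\sum_{a,b}\mathrm{Tr}(X_aX'_bX_aX'_b)\le\Big\|\sum_aX_a\otimes X_a\Big\|_2\Big\|\sum_bX'_b\otimes X'_b\Big\|_2 ,$$

by the swap trick and Cauchy–Schwarz.

The first factor is the Hilbert–Schmidt norm of the positive quadratic form

$$\mathcal Q(X)=\|\mathrm{Tr}_J(X\omega_{JA})\|_2^2=\sum_a\mathrm{Tr}(XX_a)^2$$

on Hermitian operators $X$ on $R_J$. Define $\mathcal Q_\psi$ in the same way from $y'_\psi$.

We have $\mathrm{Tr}_J(X\omega_{JA})=\mathbb E\,G_\psi$, where $G_\psi=P_\psi G_\psi$ and $\|G_\psi\|_2^2=\mathcal Q_\psi(X)$. For any $H$ with $\|H\|_2=1$, Eq. (B2) gives

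$$|\mathrm{Tr}(H^\dagger\mathbb E\,G_\psi)|^2\le\mathbb E\|P_\psi H\|_2^2\ \mathbb E\|G_\psi\|_2^2\le\frac{\mathbb E\,\mathcal Q_\psi(X)}{\alpha d_A}.$$

So $\mathcal Q\le\mathbb E\,\mathcal Q_\psi/(\alpha d_A)$.

Put $Y'_\psi=(P_\psi\otimes Q_\psi)Y_\psi$. For $y'_\psi$, the operator $\sum_aX_a\otimes X_a$ is the transpose of $O_{Y'_\psi}/d_J^2$. Therefore Eq. (A2) gives

$$\mathrm{Tr}(\mathcal Q_\psi\mathcal Q_{\psi'})=d_J^{-4}\sum_js_j\big(Y'_\psi (Y'_{\psi'})^\dagger\big)^4\le d_J^{-3}\,s(Y_\psi Y_{\psi'}^\dagger)^2 .$$

Here we used $\|Y'_\psi (Y'_{\psi'})^\dagger\|_2^2\le d_J$, and the fact that local projectors do not increase $s$.

It follows that $\|\mathcal Q\|_2\le\sqrt\Theta/(\alpha d_Ad_J)$. The same argument on $B$ then yields

$$\Delta\le\frac\Theta{\alpha\beta\,d\,d_J^2}=\frac\Theta{\gamma\,d\,d_J}.\tag{B4}$$

Equations (B3) and (B4) give $\Theta\ge\gamma(\tau\gamma\mu/2)^4$. ∎

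**Corollary B.1.** *For every partition $J|K$ there are contractions $O_1$ on $R_J^{\otimes2}$ and $O_2$ on $R_K^{\otimes2}$ with*

$$\mathrm{Tr}[O_Y(O_1\otimes O_2)]\ge d^2(\eta/n)^{O(\log^2n)}.$$

*Proof.* Fix a $\psi'$ that achieves at least the average in Lemma B.3, and put $W=Y_{\psi'}$. Define

$$\tilde Y:R_K\to\mathrm{End}(A)\otimes\mathrm{End}(B),\qquad\tilde Y\psi=Y_\psi W^\d/\sqrt{d_J}\,,$$

where $W^\d=W^\dagger$ and the operator spaces carry the Hilbert–Schmidt inner product. This map is a contraction with $\eta(\tilde Y)\ge(\eta/n)^{O(\log n)}$.

Apply Lemma B.2 to $\tilde Y$. The resulting projectors have ranks at most $1/\alpha$ and $1/\beta$, so

$$s(\tilde Y\tilde Y^\dagger)\ge\sqrt{\alpha\beta}\ \mathrm{Tr}[(P\otimes Q)\tilde Y\tilde Y^\dagger]\ge\sqrt{d_K}\,(\eta/n)^{O(\log^2n)}.$$

The operators $Y(W\otimes\tilde Y)^\dagger$ and $\sqrt{d_J}\,\tilde Y\tilde Y^\dagger$ have the same entries, up to regrouping indices within each side of the cut. They therefore have the same Schmidt coefficients. Now apply Eq. (A2), with $O_1=O_W$ and $O_2=O_{\tilde Y}$. ∎

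### 3. From Bipartitions to Single Sites

Regard $o=O_Y/d$ as a vector in $(\mathbb C^{16})^{\otimes n}$. Its norm is at most one. For a vector $\xi$ in this space, define

$$\mathsf P(\xi)=\|\Pi_{\rm sym}^{\otimes n}(\xi\otimes\xi)\|^2=\mathbb E_J\,\mathrm{Tr}\,\rho_J^2 .$$

Here $\Pi_{\rm sym}$ symmetrizes the two copies of a site, $J$ is a uniformly random set of sites, and $\rho_J$ is the marginal of $\xi$. Corollary B.1 implies

$$\mathsf P(o)\ge(\eta/n)^{O(\log^2n)}.\tag{B5}$$

**Lemma B.4.** *If $\|\xi\|\le1$, some unit product vector $g$ satisfies $|\langle g|\xi\rangle|^2\ge\frac12\mathsf P(\xi)^{O(\log n)}$.*

*Proof.* Assume $\mathsf P(\xi)>0$, and set $\theta=\log(14/13)/\log(34n)\le1/3$. Choose a tensor product $\Gamma$ of single-site contractions that maximizes

$$\mathsf P(\Gamma\xi)/\|\Gamma\xi\|^{4-2\theta}.$$

This ratio is at most $\|\Gamma\xi\|^{2\theta}$, so it extends continuously by zero and the maximum exists. Comparison with $\Gamma=\mathbb 1$ gives $\|\Gamma\xi\|^2\ge\mathsf P(\xi)^{1/\theta}$.

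Let $\Omega=\Gamma\xi/\|\Gamma\xi\|$ and $p=\mathsf P(\Omega)$. By maximality, every single-site contraction $c$ satisfies

$$\mathsf P(c\,\Omega)\le p\,\|c\,\Omega\|^{4-2\theta}.\tag{B6}$$

Fix a site. Let its marginal have largest eigenvalue $1-\epsilon$, with eigenvector $e$. We show that $\epsilon\le1/(2n)$, and may assume $\epsilon>0$.

First we find a contraction on this site that maps $\Omega$ to $\sqrt w\,\Omega'$, where $\Omega'$ is a unit vector with site marginal $\rho'$ and

$$w\ge\epsilon,\qquad\mathsf P(\Omega')\ge7p/8,\qquad\mathrm{Tr}\,\rho'^2\le5/8 .\tag{B7}$$

If $\epsilon>1/4$, the identity works. Otherwise write $\Omega=\sqrt{1-\epsilon}\,\Omega_0+\sqrt\epsilon\,\Omega_1$, where $\Omega_0$ and $\Omega_1$ are the normalized components along $e$ and $e^\perp$.

The function $\phi(r)=\mathsf P(\Omega_0+\sqrt r\,\Omega_1)$ is a quadratic polynomial with nonnegative coefficients, and hence convex. At $r_0=\epsilon/(1-\epsilon)\le1/3$ it equals $p(1+r_0)^2$. Equation (B6) with $c=|e\rangle\langle e|$ gives $\phi(0)\le p(1+\theta r_0)$. So the slope of $\phi$ beyond $r_0$ is at least $(2-\theta)p$, and

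$$\phi(1/3)\ge(5-\theta)p/3\ge14p/9 .$$

Damp the $e$ component until the two weights are $3/4$ and $1/4$. Then $w=4\epsilon$ and $\mathsf P(\Omega')=\frac9{16}\phi(1/3)$, which proves Eq. (B7).

Now project the site of $\Omega'$ onto a Haar-random unit vector $u$, obtaining $\Omega'_u$. With $b=16\cdot17$, the second moment of $u$ gives

$$\mathbb E\,\mathsf P(\Omega'_u)=2\mathsf P(\Omega')/b,\qquad\mathbb E\|\Omega'_u\|^4=(1+\mathrm{Tr}\,\rho'^2)/b .$$

By Eq. (B6), $\mathsf P(\Omega'_u)\le p\,\epsilon^{-\theta}\|\Omega'_u\|^{4-2\theta}$. Averaging and using Jensen's inequality yields

$$\frac{14}{13}\le\frac{2\mathsf P(\Omega')}{p\,(1+\mathrm{Tr}\,\rho'^2)}\le(17/\epsilon)^\theta .$$

Hence $\epsilon\le1/(2n)$.

By a union bound, $\Omega$ has squared overlap at least $1/2$ with the product of its leading site eigenvectors. Applying $\Gamma^\dagger$ to that product vector and normalizing gives $g$. ∎

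It remains to identify the single-site factors. Let $\mathbb F$ be the two-qubit swap. For a two-qubit operator $g$ with $\|g\|_2=1$, set

$$p_1(g)=\sum_js_j(g)^4,\qquad p_2(g)=p_1(g\mathbb F),\qquad t(g)=\|g\|_1/2 .$$

Let $\mathcal R$ consist of all operators $(u\otimes v)/2$ and $(u\otimes v)\mathbb F/2$ with $u,v$ unitary. Let $\mathrm{dist}(g)$ be the Hilbert–Schmidt distance from $g$ to $\mathcal R$.

**Lemma B.5.** *There are constants $c_0,C_0>0$ such that*

$$\ln\big(4p_1(g)p_2(g)\big)+C_0\ln t(g)\le-c_0\,\mathrm{dist}(g)^2 .$$

*Proof.* Write $\Phi=\ln(4p_1p_2)$, and first suppose that $2g$ is unitary. Up to single-qubit unitaries, which change none of these quantities, every two-qubit unitary has the form $\exp(i\sum_{j=1}^3\vartheta_j\sigma_j\otimes\sigma_j)$ [19]. With $c_j=\cos^22\vartheta_j$, a Pauli expansion gives

$$4p_1=1+\sum_{j<k}c_jc_k,\qquad4p_2=1+\sum_{j<k}(1-c_j)(1-c_k).$$

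Let $m$ be the mean of the $c_j$, and let $r=m(1-m)\le1/4$. Then

$$16p_1p_2\le(1+3m^2)\big(1+3(1-m)^2\big)=4-6r+9r^2\le4-\tfrac{15}4r .$$

The operator $g$ lies in $\mathcal R$ if all $\sin2\vartheta_j$ vanish, or if all $\cos2\vartheta_j$ vanish. Rounding the angles therefore gives $\mathrm{dist}(g)^2=O(\min\{m,1-m\})=O(r)$. Thus $\Phi(g)\le-c_1\mathrm{dist}(g)^2$ for a constant $c_1>0$.

For general $g$, let $2g_0$ be a unitary polar factor and put $e=\|g-g_0\|_2$. Then $e^2=2-2t(g)$, so $\ln t(g)\le-e^2/2$.

The function $\Phi$ is smooth on the unit sphere. Its gradient vanishes on $\mathcal R$, because there one of $p_1,p_2$ takes its maximum $1$ and the other its minimum $1/4$. Consequently

$$\Phi(g)\le\Phi(g_0)+O\big(e\,(\mathrm{dist}(g_0)+e)\big)\le-\tfrac{c_1}2\,\mathrm{dist}(g_0)^2+O(e^2).$$

Take $C_0$ large and use $\mathrm{dist}(g)\le\mathrm{dist}(g_0)+e$. ∎

### 4. Proofs of Theorem 1, Corollary 1 and Theorem 2

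*Proof of Theorem 1.* A routed product $M$ sends $\psi$ to a product vector across $A|B$, and $\mathbb E\|M\psi\|^2=1$. Hence

$$|\mathrm{Tr}\,M^\dagger Y|/d=|\mathbb E\langle M\psi|Y\psi\rangle|\le\big(\mathbb E\,s(Y\psi)^2\big)^{1/2}.\tag{B8}$$

This proves $S_{\rm prod}\le S_{\rm op}$.

For the other inequality, Eq. (B5) and Lemma B.4 give normalized two-qubit operators $g_1,\dots,g_n$ such that $g=\bigotimes_ig_i$ satisfies

$$\zeta:=|\mathrm{Tr}(og)|\ge(\eta/n)^{O(\log^3n)}.$$

Across its two copies, $o$ has operator Schmidt rank at most $d_A^2$. Multiplying by the swap of the full copies replaces $\mathbb F_A$ by $\mathbb F_B$, which gives rank at most $d_B^2$. Also, $o$ has operator norm at most $1/d$. Hölder's inequality turns these three facts into

$$\zeta^4\le d_A^2\prod_ip_1(g_i),\qquad\zeta^4\le d_B^2\prod_ip_2(g_i),\qquad\zeta\le\prod_it(g_i).$$

Since $d_A^2d_B^2=4^n$, Lemma B.5 implies $\sum_i\mathrm{dist}(g_i)^2=O(\log(2/\zeta))$.

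Let $r_i\in\mathcal R$ be nearest to $g_i$. Expand $g_i$ in the orthonormal basis $\{r_i(\sigma_a\otimes\sigma_b)\}_{a,b=0}^3$, which is contained in $\mathcal R$. The squared weight away from $r_i$ is at most $\mathrm{dist}(g_i)^2$.

The terms of $g$ with more than $m$ factors different from $r_i$ have total squared norm at most $2^{-m}\prod_i(1+\mathrm{dist}(g_i)^2)$. This is at most $\zeta^2/4$ for some $m=O(\log(2/\zeta))$. At most $(16n)^m$ terms remain, so one of them satisfies

$$d^{-2}\,\big|\mathrm{Tr}[O_Y(u\otimes v)\mathbb F_S]\big|\ge\tfrac\zeta2(16n)^{-m/2}\ge(\eta/n)^{O(\log^4n)}.\tag{B9}$$

Here $u,v$ are products of single-qubit unitaries, and $\mathbb F_S$ swaps the two copies of a set $S$ of inputs.

Let $X,X_u,X_v$ be the Choi vectors of $Y,Yu,Yv$, written as matrices across $AR_S|BR_{S^c}$. They have the same singular values. The left side of Eq. (B9) equals

$$|\mathrm{Tr}(X^\dagger X_uX^\dagger X_v)|\le\|X\|_4^4\le s_S(y)^2 .$$

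Finally, we adjust the size of $S$. Let $j=\big||S|-|A|\big|$. Any $V_A\otimes V_B$ with $V_A:R_S\to A$ and $V_B:R_{S^c}\to B$ has rank at most $2^{-j}d$. Since $Y$ is a contraction, this gives $s_S(y)\le2^{-j/2}$. By Eq. (A3), some $S'$ of size $|A|$ has $s_{S'}(y)\ge s_S(y)^2$. Therefore $\eta_{\rm op}(Y)\ge(\eta/n)^{O(\log^4n)}$. ∎

*Proof of Corollary 1.* Let $M$ attain $\eta_{\rm op}(U)$, and let $S$ be the set of qubits that it sends to $A$. Equation (B8) remains valid with $\Psi\sim\mathcal P$ in place of $\psi$. Now apply Theorem 1. ∎

*Proof of Theorem 2.* Let $\mathcal K$ be the convex hull of the routed products. It is compact and invariant under phases.

Suppose that $\|U-Z\|_1/d>\varepsilon+\delta/2$ for all $Z\in D\mathcal K$. By separation, there is a contraction $Y$ with

$$\mathrm{Re}\,\mathrm{Tr}(Y^\dagger U)/d>\varepsilon+\delta/2+D\sqrt{\eta_{\rm op}(Y)} .$$

The left side is at most one, so $\eta_{\rm op}(Y)\le D^{-2}$.

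The left side also equals $\mathrm{Re}\,\mathbb E\langle Y\psi|U\psi\rangle$. Replacing $U\psi$ by its best rank-$\chi$ approximation bounds this by $\varepsilon+\sqrt{\chi\,\eta(Y)}$. So $\eta(Y)\ge\delta^2/(4\chi)$. For a suitable $D=(n\chi/\delta)^{O(\log^4n)}$, this contradicts Theorem 1.

Thus some $Z_0=D\,\mathbb EM$ is within $\varepsilon+\delta/2$ of $U$, where $M$ is a random routed product. Let $Z$ be the average of $\lceil4D^2/\delta^2\rceil$ independent samples of $DM$. Then $\mathbb E\|Z-Z_0\|_2^2/d\le\delta^2/4$. Since $\|\cdot\|_1/d\le\|\cdot\|_2/\sqrt d$, some outcome gives the required $Z$.

A unitary polar factor $V$ of $Z$ is a nearest unitary to $Z$ in every unitarily invariant norm [20]. Hence $\|U-V\|_1/d\le2(\varepsilon+\delta)$, and so $|\mathrm{Tr}\,U^\dagger V|/d\ge1-2(\varepsilon+\delta)$. Equation (1) completes the proof. ∎

### 5. Proofs of Theorem 3 and Corollary 2

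*Proof of Theorem 3.* We may assume that $\varepsilon$ is smaller than a fixed constant. Set $\rho=3\varepsilon/\sqrt d$. Enlarge $\mathcal C$ by multiplying its elements by a grid of phases with spacing at most $\rho/3$. The resulting set $\mathcal C'$ has size $2^{O(T)}$.

We assign a short record to each $(\mathcal C,\varepsilon)$-simple $U$, and show that unitaries with equal records are close.

*Choice of bases.* In a uniformly random pair of unbiased Pauli bases, each basis is uniform. So there is an unbiased pair $L,L'$ in each of which at least $(1-2\varepsilon)d$ vectors $x$ have a *label* $c_x\in\mathcal C'$ with $\|c_x-Ux\|\le\rho$. Call these vectors good.

For Haar-random factors, we also choose a common product rotation of the two bases. We round it to a fixed net of accuracy $\rho/3$, which takes $O(nT)$ bits.

*Refuting candidates.* Let $x\in L$ and $c\in\mathcal C'$. Say that $z\in L'$ *refutes* $(x,c)$ if $z$ is good and

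$$|\langle c_z|c\rangle-\langle z|x\rangle|>2\rho .$$

Because $\langle Uz|Ux\rangle=\langle z|x\rangle$, the pair $(x,c_x)$ is never refuted when $x$ is good.

Conversely, suppose that at most $\varepsilon d$ vectors refute $(x,c)$. Then at least $(1-3\varepsilon)d$ vectors $z\in L'$ satisfy $|\langle Uz|c-Ux\rangle|\le3\rho$. Let $\Pi$ project onto the span of the corresponding orthonormal vectors $Uz$. We obtain

$$\|\Pi(c-Ux)\|\le3\rho\sqrt d=9\varepsilon,\qquad\|\Pi Ux\|^2\ge1-3\varepsilon,$$

where the second bound uses unbiasedness. Since $c$ is a unit vector, it follows that $\|(\mathbb 1-\Pi)c\|^2=O(\varepsilon)$. Hence

$$\|c-Ux\|^2=O(\varepsilon).\tag{B10}$$

*The record.* Draw $m=O(T/\varepsilon)$ vectors uniformly from $L'$, with $d\,|\mathcal C'|\,e^{-\varepsilon m}<1$. By a union bound, there is a sample that refutes every pair having more than $\varepsilon d$ refuters.

The record of $U$ consists of the two bases, the good vectors in this sample, and their labels. Its length is $O(nT+mT)=O(T^2/\varepsilon)$ bits.

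*Equal records.* Suppose that $U$ and $V$ have the same record. Let $x\in L$ be good for $V$, with label $c$. Whether a recorded vector refutes $(x,c)$ depends only on the record, so none of them does. By the choice of the sample for $U$, Eq. (B10) applies. Thus $\|Ux-Vx\|^2=O(\varepsilon)$.

The other $x\in L$ form a fraction at most $2\varepsilon$, and each has $\|Ux-Vx\|^2\le4$. Therefore

$$\|U-V\|_2^2/d=\mathbb E_{x\in L}\|Ux-Vx\|^2=O(\varepsilon).$$

Let $\mathcal V$ contain one unitary for each record that occurs. ∎

*Proof of Corollary 2.* We have $1-|\mathrm{Tr}\,U^\dagger V|^2/d^2\le\|U-V\|_2^2/d$. By Theorem 3 and Eq. (1), some $V_*\in\mathcal V$ has product-state risk at most $C_1\varepsilon$, for a constant $C_1$.

Infidelities lie in $[0,1]$. Take $N=O(\log(|\mathcal V|/\delta)/\varepsilon)$. Multiplicative Chernoff bounds and a union bound show that both of the following hold with probability at least $1-\delta$:

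- The training cost of $V_*$ is at most $2C_1\varepsilon$.
- Every $V\in\mathcal V$ with risk above $8C_1\varepsilon$ has training cost above $4C_1\varepsilon$.

The minimizer then has product-state risk at most $8C_1\varepsilon$. By Eq. (1), its risk on every locally scrambled ensemble is at most $16C_1\varepsilon$.

For the single-copy statement, measure each output in a uniformly random Clifford basis. This gives an unbiased estimator, of variance $O(1)$, for its fidelity with any given pure state [21]. Median-of-means estimation then gives all $|\mathcal V|$ risks to additive error $\varepsilon$ from $O(\log(|\mathcal V|/\delta)/\varepsilon^2)$ samples. Choose the model with the smallest estimate. ∎

## Appendix C: A Lower Bound for the Inverse Theorem

Let $m$ be odd. Take $m$ qubits on each side of the cut, labeled $i$ and $i'$, and define the diagonal unitary

$$U_0=\mathrm{sign}\Big(\sum_{i=1}^m\sigma_3^{(i)}\sigma_3^{(i')}\Big).$$

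Its Pauli coefficients are the Fourier coefficients of the majority function. Each has modulus at most $m^{-1/2}$, and those of degree one have total squared weight at least $2/\pi$ [22]. Let $U=U_0^{\otimes k}$, which acts on $n=2mk$ qubits. Write $U=\sum_Pu_PP$ in the Pauli basis.

The input $\psi$ is itself a product across the cut. With $|P|$ denoting the weight of $P$, this gives

$$\eta(U)\ge\mathbb E|\langle\psi|U|\psi\rangle|^2=\sum_P3^{-|P|}|u_P|^2\ge\Big(\frac2{9\pi}\Big)^k .$$

Hence $S_{\rm prod}(U)\le4k$.

Let $y$ be the Choi vector of $U$. For $S=A$, its Schmidt coefficients are the nonzero $|u_P|$, so $s_A(y)\le m^{-k/2}$. For general $S$, put $j=|S\triangle A|$. Equation (A3) gives $s_S(y)\le2^{j/2}s_A(y)$.

On the other hand, let $M$ be a routed product sending $S$ to $A$. Its diagonal entries are $V_A(x_A,x_S)V_B(x_B,x_{S^c})$. By Cauchy–Schwarz,

$$\sum_x|M_{xx}|\le2^{(|B\setminus S|+|A\cap S|)/2}\,\|V_A\|_2\|V_B\|_2=2^{-j/2}d .$$

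Since $U$ is diagonal, this gives $s_S(y)\le2^{-j/2}$. Multiplying the two bounds yields $s_S(y)^2\le m^{-k/2}$ for every $S$ of size $|A|$. Therefore $S_{\rm op}(U)\ge\frac k2\log m$. ∎
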